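# Repeatedly forgetting a complex proposition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the logic of uniform forgetting of Fernández-Duque et al., an agent forgets a propositional formula $\pi$ by adding possibilities in which a prime implicate of $\pi$ fails. Doing so twice may erase more than doing so once. We ask what remains when the action is repeated, and how many repetitions it takes before nothing more can be lost.

Let $\pi$ be contingent, with $n$ essential atoms. If every available clause is chosen infinitely often, repeatedly *forgetting $\pi$* leaves exactly the propositional knowledge that follows from known formulas not interfering with $\pi$, and interference turns out to be symmetric. Under the same condition, repeatedly *forgetting whether $\pi$* amounts to forgetting all $n$ atoms. The shortest sequence of acts achieving this in every model has length within $O(1.9^n)$ of the larger of the minimum CNF and DNF sizes of $\pi$. For all sufficiently large $n$ this length is at most $2^{n-1}$, a value attained by parity, with a single family of exceptions: formulas built from extended perfect codes, which exist when $n$ is a power of two, need exactly $2^{n-1}+1$ acts.

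## 1 Introduction

The classical operation of forgetting removes all information about a set of atoms. It has been studied for knowledge bases [11, 10] and within dynamic epistemic logic [5], and it is idempotent: once an atom is forgotten, forgetting it again changes nothing.

Complex propositions behave differently. Fernández-Duque, Nepomuceno-Fernández, Sarrión-Morillo, Soler-Toscano and Velázquez-Quesada [7] let an agent forget $\pi$ by copying her epistemic possibilities and falsifying one prime implicate of $\pi$ throughout the copy. She forgets *whether* $\pi$ by doing this for $\pi$ and $\neg\pi$ at once. They axiomatize the latter action, and they note both that forgetting has side effects and that it can change the information of an agent who is already ignorant about $\pi$. This raises a question that they do not consider: *if the agent keeps forgetting the same proposition, where does she end up, and how soon?*

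Related operations appear in belief change. Delgrande, Jin and Pelletier [4] update a knowledge base by overwriting its models with sets of literals, and define atom forgetting from their update. Fang et al. [6] forget a formula by means of complete assignments to its atoms, and report that the associated dependence relation is symmetric. We are not aware of earlier results on the limit or the duration of repeated forgetting by prime implicates. Two of our tools come from other areas. Autarkies were introduced for satisfiability testing [12, 9], and reading a sequence of overwritings backwards is a familiar device in the theory of hyperplane walks [1, 3].

The present work describes the limit of both actions and, for forgetting whether, determines the exact worst-case duration when the number of atoms is large. The latter result can be stated in the language of [7]. If the essential atoms of $\pi$ are $p_1,\dots,p_n$, we look for the least $k$ that makes the schema
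$$[\ddagger\pi]^k\varphi\to[\ddagger p_1]\cdots[\ddagger p_n]\varphi$$
valid. A direct argument gives $k\le n2^{n-1}$. We show that, for all sufficiently large $n$, the worst case is $2^{n-1}+1$ if $n$ is a power of two and $2^{n-1}$ otherwise.

**Layout of the paper.** Section 2 fixes notation. Section 3 characterizes the side effects of a single act, and Section 4 finds the limit of repeated acts. Section 5 relates the duration of forgetting to the size of normal forms. Section 6 contains the main result, on the propositions that take longest to forget.

## 2 Basic definitions

Fix a countably infinite set of atoms. A *valuation* is a maximal consistent set of literals. A *term* is a finite consistent set of literals, read conjunctively, and a *clause* is such a set read disjunctively. We write $at(\gamma)$ for the atoms of $\gamma$ and $\overline\gamma$ for the set of complements of its literals. Two sets of literals *clash* if one contains the complement of a member of the other. The valuation $v[\gamma]$, obtained by *overwriting* $v$ with the term $\gamma$, agrees with $\gamma$ on $at(\gamma)$ and with $v$ elsewhere.

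The letters $\pi$ and $\rho$ denote propositional formulas. A formula is *contingent* if it is neither a tautology nor a contradiction. An atom is *essential* to $\pi$ if changing its value in some valuation changes the value of $\pi$.

**Definition 1.** The *clausal form* $\mathcal C(\pi)$ is the set of inclusion-minimal clauses entailed by $\pi$. A *negative cell* of $\pi$ is a term $\overline D$ with $D\in\mathcal C(\pi)$. A *positive cell* is a term $\overline D$ with $D\in\mathcal C(\neg\pi)$.

Thus the positive cells are the minimal terms entailing $\pi$, and the negative cells are the minimal terms entailing $\neg\pi$. Cells mention only essential atoms, and $\pi$ is equivalent to the conjunction of the clauses in $\mathcal C(\pi)$.

A *model* $\mathcal M$ consists of a non-empty set $W$, a binary relation $R$ on $W$, and a valuation $v_w$ for each $w\in W$. The knowledge operator $\Box$ and its dual $\Diamond$ have their usual semantics. In an $\mathsf{S5}$ model, $R$ is an equivalence relation.

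**Definition 2** ([7]). Let $\mathcal D=\{D_1,\dots,D_k\}$ be a set of clauses. The model $\mathcal M^{\mathcal D}$ has domain $W\times\{0,\dots,k\}$, with $(w,i)$ related to $(w',j)$ iff $wRw'$. The valuation of $(w,0)$ is $v_w$, and that of $(w,i)$ is $v_w[\overline{D_i}]$ for $i>0$. The modalities of *forgetting*, *forgetting whether* and *strongly forgetting whether* are interpreted by
$$
\begin{array}{lll}
\mathcal M,w\models[\dagger\pi]\varphi &\text{iff}& \mathcal M^{\{D\}},(w,0)\models\varphi\ \text{ for all } D\in\mathcal C(\pi);\\
\mathcal M,w\models[\ddagger\pi]\varphi &\text{iff}& \mathcal M^{\{D,E\}},(w,0)\models\varphi\ \text{ for all } D\in\mathcal C(\pi),\ E\in\mathcal C(\neg\pi);\\
\mathcal M,w\models[\ddagger^*\pi]\varphi &\text{iff}& \mathcal M^{\mathcal C(\pi)\cup\mathcal C(\neg\pi)},(w,0)\models\varphi.
\end{array}
$$

An *expansion* of $\mathcal M$ is a model $\mathcal N$ with a map $h$ onto $W$ such that $x$ is related to $x'$ iff $h(x)Rh(x')$. Let $\mathcal N(w)$ be the set of valuations of the worlds in $h^{-1}(w)$. Every sequence of forgetting actions produces an expansion, and
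$$\mathcal N^{\mathcal D}(w)=\mathcal N(w)\cup\{v[\overline D]: v\in\mathcal N(w),\ D\in\mathcal D\}.\tag{1}$$
Call two expansions $\mathcal N,\mathcal N'$ of $\mathcal M$ *equivalent* if $\mathcal N(w)=\mathcal N'(w)$ for all $w$.

**Lemma 1.** *In equivalent expansions, two worlds that lie over the same $w$ and have the same valuation satisfy the same formulas.*

*Proof.* Use induction on formulas, for all pairs of equivalent expansions at once. The relation described is a bisimulation, which handles the atomic, Boolean and $\Box$ cases. By (1), applying the same $\mathcal D$ to equivalent expansions gives equivalent expansions, which handles the remaining cases. ∎

## 3 The side effects of forgetting

We first determine which knowledge is safe from one act of forgetting $\pi$. The following notion is that of [12], applied to the clausal form.

**Definition 3.** A term $\alpha$ is an *autarky* of $\pi$ if every clause of $\mathcal C(\pi)$ that shares an atom with $\alpha$ contains a literal of $\alpha$.

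Because the clauses are minimal, autarkies have a semantic description.

**Lemma 2.** *A term $\alpha$ is an autarky of $\pi$ iff $v\models\pi$ implies $v[\alpha]\models\pi$ for every valuation $v$.*

*Proof.* Overwriting with an autarky either satisfies a clause or leaves its atoms unchanged, so it preserves $\pi$.

Conversely, suppose that $D\in\mathcal C(\pi)$ shares an atom with $\alpha$ and $D\cap\alpha=\varnothing$. Let $\ell\in D$ be the literal on that atom. By minimality, some $v\models\pi$ falsifies $D\setminus\{\ell\}$. Then $v[\alpha]$ falsifies all of $D$, and hence $\pi$. ∎

**Theorem 1.** *The following are equivalent, with validity taken either over all models or over $\mathsf{S5}$ models:*

1. *$\Box\rho\to[\dagger\pi]\Box\rho$ is valid;*
2. *$\Box\pi\to[\dagger\rho]\Box\pi$ is valid;*
3. *overwriting with a negative cell of $\pi$ always preserves the truth of $\rho$;*
4. *any $D\in\mathcal C(\pi)$ and $E\in\mathcal C(\rho)$ that share an atom clash.*

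*Proof.* Condition 3 implies condition 1 by equation (1). The converse follows by considering models with a single reflexive world. By Lemma 2, condition 3 says that $\overline D$ is an autarky of $\rho$ for every $D\in\mathcal C(\pi)$, which is condition 4. Finally, condition 4 is symmetric in $\pi$ and $\rho$. ∎

We say that $\pi$ and $\rho$ *interfere* when these conditions fail. So forgetting $\pi$ can destroy knowledge of $\rho$ exactly when forgetting $\rho$ can destroy knowledge of $\pi$. For instance, $p\lor q$ interferes with $q$ but not with $\neg p\lor q$.

## 4 The limit of repeated forgetting

From now on $\pi$ is contingent, $P=\{p_1,\dots,p_n\}$ is its set of essential atoms, and cells are cells of $\pi$.

It will help to picture the $n$-dimensional cube. A *point* is a term whose set of atoms is $P$. It is *positive* or *negative* according to the value it gives to $\pi$. A term $\gamma$ over $P$ *covers* the points that contain it, and these form a subcube of *dimension* $n-|\gamma|$. In this picture the cells are the maximal subcubes whose points all have the same sign.

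For $A\subseteq P$, an *$A$-fibre* is a subcube obtained by fixing the atoms outside $A$. A $\{p\}$-fibre is a *$p$-edge*, and a $\{p,q\}$-fibre is a *square*. A subcube is *mixed* if it has points of both signs. Let $e_p$ be the number of mixed $p$-edges, so that $e_p>0$ for all $p\in P$.

**Definition 4.** A cell $t$ *reduces* a term $\gamma$ if they share an atom and do not clash. A *witness* for a non-empty term $\gamma$ over $P$ is a point covered by $\gamma$ whose $at(\gamma)$-fibre is mixed.

A term is an autarky of $\pi$ exactly when no negative cell reduces it. Also, if $t$ does not clash with $\gamma$, then
$$\gamma\setminus t\subseteq v\quad\text{implies}\quad\gamma\subseteq v[t].\tag{2}$$
This lets us plan a sequence of overwritings backwards: to make $\gamma$ true, it is enough to make $\gamma\setminus t$ true and then apply $t$.

**Lemma 3.** *Let $\gamma$ be a term over $P$ and $p\in at(\gamma)$. Then $\gamma$ has at least $e_p2^{-|\gamma|}>0$ witnesses, and every cell covering a witness reduces $\gamma$.*

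*Proof.* Each $at(\gamma)$-fibre contains exactly one point covered by $\gamma$, and fewer than $2^{|\gamma|}$ $p$-edges. Every mixed $p$-edge lies in a mixed fibre, so the count follows.

A cell covering a witness does not clash with $\gamma$. If it had no atom of $\gamma$, it would cover the whole fibre of the witness, which is mixed. ∎

**Theorem 2.** *Let $u$ and $v$ be valuations.*

1. *$u$ can be obtained from $v$ by a sequence of overwritings with negative cells iff every autarky of $\pi$ contained in $u$ is contained in $v$.*
2. *$u$ can be obtained from $v$ by a sequence of overwritings with cells of either sign iff $u$ and $v$ agree outside $P$.*

*In both cases at most $n$ overwritings are needed.*

*Proof.* For the first claim, suppose that an autarky $\alpha$ is contained in $v[t]$, with $t$ a negative cell. Then $t$ neither clashes with $\alpha$ nor reduces it, so they share no atom and $\alpha\subseteq v$. Induction gives the left-to-right direction.

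For the converse, let $\gamma_0$ be the restriction of $u$ to $P$. As long as some negative cell $t_i$ reduces $\gamma_{i-1}$, put $\gamma_i=\gamma_{i-1}\setminus t_i$. After $k\le n$ steps this stops at an autarky $\gamma_k\subseteq u$. By hypothesis $\gamma_k\subseteq v$, so (2) gives $\gamma_0\subseteq v[t_k]\cdots[t_1]$. A single literal on an atom outside $P$ is an autarky, so $u$ and $v$ agree outside $P$. Hence $u=v[t_k]\cdots[t_1]$.

For the second claim, the condition is necessary because cells mention only atoms of $P$. For sufficiency, repeat the construction with cells of either sign. By Lemma 3 it stops only when $\gamma_k=\varnothing$. ∎

The *$\dagger$-limit* of $\mathcal M$ is the expansion that has, over each $w$, one world for each valuation obtainable from $v_w$ as in the first claim. The *$\ddagger$-limit* is defined likewise from the second claim. In both we identify $w$ with the world over it whose valuation is $v_w$. An infinite repetition of $\dagger\pi$ or of $\ddagger\pi$ is *fair* if each available clause is chosen infinitely often.

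**Corollary 1.** *From some stage on, a fair repetition of $\dagger\pi$ or of $\ddagger\pi$ yields expansions equivalent to the corresponding limit. The $\ddagger$-limit is equivalent to the result of applying $\ddagger p_1,\dots,\ddagger p_n$. Moreover,*
$$\models[\ddagger^*\pi]^n\varphi\leftrightarrow[\ddagger p_1]\cdots[\ddagger p_n]\varphi.$$

*Proof.* By (1), no valuation outside the limit is ever produced. All those in the limit have been produced after $n$ consecutive segments that each use every clause, by Theorem 2. The same holds after $n$ applications of $\ddagger^*\pi$. Finally, $\ddagger p$ closes each set $\mathcal N(w)$ under changing the value of $p$. Now apply Lemma 1. ∎

The exponent $n$ cannot be lowered for $\pi=p_1\land\dots\land p_n$, since each of its cells makes at most one atom false.

Unlike the $\ddagger$-limit, the $\dagger$-limit can retain information about $P$.

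**Corollary 2.** *The agent knows $\rho$ at $w$ in the $\dagger$-limit iff, at $w$ in $\mathcal M$, she knows some propositional $\rho'$ that entails $\rho$ and does not interfere with $\pi$.*

*Proof.* From right to left, use condition 3 of Theorem 1.

For the other direction, let $Q$ be the set of atoms of $\pi$ and $\rho$. For each valuation $u\not\models\rho$, let $\alpha_u$ be the union of all autarkies over $Q$ contained in $u$. By Definition 3, this union is an autarky. Let $\rho'$ be the conjunction of the finitely many formulas $\neg\bigwedge\alpha_u$. It entails $\rho$. By Theorem 2 it is preserved by negative cells, so it does not interfere with $\pi$.

Suppose that a world accessible from $w$ in $\mathcal M$ had a valuation $v$ containing some $\alpha_u$. Let $u'$ agree with $u$ on $Q$ and with $v$ elsewhere. The restriction to $Q$ of an autarky is an autarky, so every autarky contained in $u'$ is contained in $v$. Thus $u'$ is possible in the limit, although it falsifies $\rho$. This contradiction shows that $\rho'$ is known. ∎

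**Example 1.** The negative cells of $(p\leftrightarrow q)\land r$ are $\{p,\neg q\}$, $\{\neg p,q\}$ and $\{\neg r\}$, and $\{p,q\}$ is an autarky. An agent who knows $\neg p$ may lose this knowledge the first time she forgets the formula. However often she forgets it, she will still know $\neg(p\land q)$.

## 5 The duration of *forgetting whether*

We now ask how quickly the $\ddagger$-limit can be reached.

**Definition 5.** An *act* is a pair consisting of a positive and a negative cell, that is, one way of executing $\ddagger\pi$. A *schedule* is a finite sequence of acts. It is *exhaustive* if it turns every model into an expansion equivalent to its $\ddagger$-limit. The *forgetting time* $\tau(\pi)$ is the least length of an exhaustive schedule.

A schedule *realizes* a term $\gamma$ if one can select at most one cell from each act so that overwriting with the selected cells, in order, makes $\gamma$ true whatever the initial valuation.

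**Lemma 4.** *A schedule is exhaustive iff it realizes every point.*

*Proof.* By (1), a schedule is exhaustive iff, for all points $y$ and $y'$, some selection of its cells leads from $y$ to $y'$. This holds if every point is realized. Conversely, a selection leading from $\overline y$ to $y$ overwrites every atom of $P$, so it realizes $y$. ∎

The forgetting time is the quantity announced in the introduction.

**Proposition 1.** *Over any class of models containing the $\mathsf{S5}$ models, $[\ddagger\pi]^k\varphi\to[\ddagger p_1]\cdots[\ddagger p_n]\varphi$ is valid for all $\varphi$ iff $k\ge\tau(\pi)$.*

*Proof.* If $k\ge\tau(\pi)$, pad an exhaustive schedule to length $k$ and apply Lemma 1 and Corollary 1.

Conversely, take fresh atoms $q_1,\dots,q_n$. Consider a model with the universal relation and one world for each point $y$, in which both $p_i$ and $q_i$ have the value that $y$ gives to $p_i$. Let $\psi$ say that every assignment to these $2n$ atoms is possible. It holds after $\ddagger p_1,\dots,\ddagger p_n$, so the instance $\varphi=\neg\psi$ provides a schedule of length $k$ after which $\psi$ holds. Since the $q_i$ never change, this schedule leads from every point to every point. Hence it is exhaustive. ∎

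**Example 2.** The formula $p\land q$ has the positive cell $\{p,q\}$ and the negative cells $\{\neg p\}$ and $\{\neg q\}$. To realize $\{\neg p,q\}$, the cell $\{\neg p\}$ must occur after the first act, and the same goes for $\{\neg q\}$. Choosing $\{\neg p\},\{\neg q\},\{\neg p\}$ in turn realizes all four points, so $\tau(p\land q)=3$.

A *pass* through a set $\mathcal U$ of cells is a shortest schedule in which they all occur. If $\mathcal U$ has $a$ positive and $b$ negative members, a pass has length $\max(a,b)$. Adding acts to a schedule never destroys a realization, and (2) gives two rules for terms $\gamma$ over $P$.

* **(R1)** If $t$ does not clash with $\gamma$ and $\sigma$ realizes $\gamma\setminus t$, then $\sigma$ followed by any schedule containing $t$ realizes $\gamma$.
* **(R2)** Given $\mathcal U$, there is $\gamma'\subseteq\gamma$, reduced by no member of $\mathcal U$, such that whenever $\sigma$ realizes $\gamma'$, the schedule $\sigma$ followed by $n$ passes through $\mathcal U$ realizes $\gamma$.

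For (R2), reduce $\gamma$ by members of $\mathcal U$ for as long as possible. This takes at most $n$ steps, and each uses (R1) and one pass.

Let $\mathcal K^+$ be a smallest set of cells covering the positive points, and $\mathcal K^-$ a smallest one covering the negative points. Their sizes $c^+$ and $c^-$ are the least number of terms in a DNF for $\pi$ and the least number of clauses in a CNF for $\pi$. Put $c(\pi)=\max(c^+,c^-)$.

For fixed $p$, the points of either sign can be covered with one cell per $p$-edge. Thus $c(\pi)\le2^{n-1}$, which is Lupanov's bound (see [2]). By Lemma 3 and (R2), $n$ passes through $\mathcal K^+\cup\mathcal K^-$ are exhaustive, so $\tau(\pi)\le n\,c(\pi)$. To manage with a single pass, we use a standard sampling argument.

**Lemma 5.** *Given at most $3^n$ subsets of a finite set $X$, each with at least $m>0$ elements, some subset of $X$ of size at most $3n|X|/m$ meets them all.*

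*Proof.* The empty family is trivial, so assume $m\le|X|$. Draw $\lceil2n|X|/m\rceil\le3n|X|/m$ elements uniformly and independently. Each given subset is missed with probability at most $e^{-2n}<3^{-n}$. ∎

**Theorem 3.** *There is an absolute constant $K$ such that every contingent $\pi$ with $n$ essential atoms satisfies*
$$c(\pi)\le\tau(\pi)\le c(\pi)+K\cdot1.9^n.$$

*Proof.* The last cell selected in realizing a point covers that point. So the cells of an exhaustive schedule cover the cube, which gives the lower bound.

For the upper bound, we first find a small set $\mathcal U$ of cells such that every non-empty term over $P$ with at most $4n/5$ literals is reduced by a member of $\mathcal U$. Call $p$ *heavy* if $e_p\ge2^{0.9n}$, and let $L$ be the set of the other atoms of $P$.

If such a term mentions a heavy atom, it has at least $2^{0.1n}$ witnesses by Lemma 3. There are $3^n$ terms over $P$, so by Lemma 5 some set of at most $3n2^{0.9n}$ points contains a witness for each of these terms. For each of these points, put a cell covering it into $\mathcal U$.

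If the term mentions only atoms of $L$, its witnesses lie in mixed $L$-fibres. Split each mixed $L$-fibre on the atoms of $L$ in a fixed order, stopping at subcubes that are not mixed. The subcubes split at any given depth are disjoint, and each contains a mixed $p$-edge with $p\in L$. So there are at most $n2^{0.9n}$ of them. The process therefore ends with at most $2n^22^{0.9n}$ subcubes. Enlarge each to a cell and put it into $\mathcal U$.

By Lemma 3, $\mathcal U$ has the required property, and $|\mathcal U|\le5n^22^{0.9n}$. By (R2), $n$ passes through $\mathcal U$ realize every term over $P$ with at most $4n/5$ literals.

Next, call a cell *short* if it has at most $n/5$ literals. The number of short cells is at most
$$\sum_{j\le n/5}\binom nj2^j\le8^{n/5}\sum_{j\le n}\binom nj4^{-j}=\left(\tfrac54\cdot8^{1/5}\right)^n<1.895^n.$$

Consider the schedule made of $n$ passes through $\mathcal U$, then one pass through $\mathcal K^+\cup\mathcal K^-$, then $n$ passes through the short cells. Its length is $c(\pi)+O(1.9^n)$.

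To see that it realizes every point, it suffices by (R2) to show that its first two parts realize every non-empty term $\gamma$ over $P$ that no short cell reduces. By Lemma 3, some $t\in\mathcal K^+\cup\mathcal K^-$ reduces $\gamma$. This $t$ is not short, and $\gamma\setminus t$ has no atom of $t$, so $|\gamma\setminus t|<4n/5$. The first part realizes $\gamma\setminus t$, and (R1) applies. ∎

## 6 The slowest propositions

For the parity formula $p_1\oplus\dots\oplus p_n$ every cell is a point, so its forgetting time is $2^{n-1}$. Theorem 3 shows that this is asymptotically the worst case. Yet Example 2 exceeds it by one, and that example belongs to an infinite family.

The two *parity classes* consist of the points with an even, respectively odd, number of true atoms. Two points are *neighbours* if they differ on exactly one atom.

**Definition 6.** The formula $\pi$ is *perfect* if, possibly after replacing it by $\neg\pi$, there is a parity class $O$ each of whose points is positive and has exactly one positive neighbour.

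The positive points outside $O$ then form what is known as an extended perfect code. The construction below is that of the extended Hamming code [8].

**Proposition 2.** *Let $n\ge2$. A perfect formula with $n$ essential atoms exists iff $n$ is a power of two. Every such formula satisfies $\tau(\pi)\ge2^{n-1}+1$.*

*Proof.* Let $C$ be the set of positive points outside $O$. Counting the edges between $C$ and $O$ gives $n|C|=2^{n-1}$, so $n$ is a power of two.

Conversely, if $n=2^k$, name the atoms by the vectors of $\mathbb F_2^k$, and let $s(y)$ be the sum of the atoms true at $y$. Declare $y$ positive if it is odd or $s(y)=0$. An odd point $y$ has exactly one positive neighbour, obtained by changing the atom $s(y)$. Every atom $p$ is essential, as one sees by changing $p$ at a point where just one other atom is true.

For the bound, note that $\tau(\pi)=\tau(\neg\pi)$, so we may assume that $O$ is positive. The only cell covering $y\in O$ is the edge joining $y$ to its positive neighbour. This edge must be the last cell selected in realizing $y$. It omits an atom, so a cell from an earlier act must be selected too. Thus $2^{n-1}$ distinct positive cells must occur after the first act. ∎

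For the matching upper bound, the error term of Theorem 3 has to be removed when $c(\pi)$ is close to $2^{n-1}$. The idea is to let the beginning of the pass through $\mathcal K^+\cup\mathcal K^-$ do most of the work previously done by $\mathcal U$. Call a point *isolated* if all its neighbours have the opposite sign. Such a point is a cell, and it belongs to $\mathcal K^+\cup\mathcal K^-$.

**Lemma 6.** *The following holds for all sufficiently large $n$. Suppose that $c^+\ge c^-$ and that $\delta=2^{n-1}-c^+$ is less than $K\cdot1.9^n$. Then $\tau(\pi)\le2^{n-1}+1$. If $\delta\ge1$, or if some positive point is isolated, then $\tau(\pi)\le2^{n-1}$.*

*Proof.* All estimates below hold once $n$ exceeds a bound that does not depend on $\pi$.

*Step 1: the shape of $\pi$.* Fix $p$. The positive points can be covered with one cell for each $p$-edge that is not wholly negative. Hence at most $\delta$ $p$-edges are wholly negative.

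Now fix $p\ne q$. The positive points of each of the $2^{n-2}$ $\{p,q\}$-fibres can be covered with two cells, and with one if the fibre is wholly positive. Hence at most $\delta$ of these squares are wholly positive.

Let $B$ be the union of all wholly negative edges and wholly positive squares. Since $1.9<2^{0.93}$,
$$|B|\le2n\delta+4\tbinom n2\delta=2n^2\delta\le2^{0.93n}.$$
We record three consequences.

* **(i)** Every cell of dimension at least $2$ lies within $B$. In particular, every cell has dimension at most $0.93n$.
* **(ii)** Every square meets $B$ or contains an isolated negative point, because a negative point outside $B$ is isolated.
* **(iii)** For every $p$ we have $e_p\ge2^{n-2}-2\delta\ge2^{n-3}$. Indeed, a $\{p,q\}$-fibre contains a mixed $p$-edge unless it is wholly positive or contains a wholly negative $p$-edge.

*Step 2: realizing terms with at most $0.93n$ literals.* Put $m=2^{0.07n-6}$. Call a non-empty term over $P$ with at most $0.93n$ literals *easy* if it covers at least $m$ isolated negative points, and *hard* otherwise. By Lemma 5 there is a set $Z$ of isolated negative points, with $|Z|\le192n2^{0.93n}$, such that every easy term covers a member of $Z$.

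Let $B'$ be the set of points that differ from some point of $B$ on at most two atoms. Then $|B'|\le n^2|B|\le2n^4\delta$. Partition the subcube of a hard term $\gamma$ into squares. By (ii), fewer than $m$ of them miss $B$, so fewer than $4m$ points covered by $\gamma$ lie outside $B'$. On the other hand, $\gamma$ has at least $8m$ witnesses, by (iii) and Lemma 3. So it has at least $m$ witnesses in $B'$.

Apply Lemma 5 with $X=B'$, and take a cell covering each point obtained. This gives a set $\mathcal H$ of at most $6n^5\delta/m$ cells such that every hard term is reduced by a member of $\mathcal H$. As $6n^6<m$,
$$n|\mathcal H|\le\max(\delta-1,0).\tag{3}$$
By (R2), any schedule containing all of $Z$, followed by $n$ passes through $\mathcal H$, realizes every term over $P$ with at most $0.93n$ literals.

*Step 3: the first acts.* By minimality, each member of $\mathcal K^+$ covers a point that no other member covers. So by (i), at most $|B|$ members have dimension at least $2$. This leaves at least $2^{n-2}$ members that omit at most one atom. Hence there is an atom $p$ such that at least $2^{n-2}/n>|Z|+1$ members of $\mathcal K^+$ mention every atom of $P\setminus\{p\}$.

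Choose $t_0\in\mathcal K^+$ mentioning $p$, as follows. If there is an isolated positive point, take it. Otherwise take a member covering the positive end of a mixed $p$-edge.

Next choose an isolated negative point $z_0$ that disagrees with $t_0$ on $p$. One exists by (ii), since the relevant half of the cube contains $2^{n-3}>|B|$ disjoint squares. The single act $(t_0,z_0)$ realizes both $\{p\}$ and $\{\neg p\}$.

List $Z\setminus\{z_0\}$ as $z_1,\dots,z_r$. Choose distinct $t_1,\dots,t_r\in\mathcal K^+\setminus\{t_0\}$, each mentioning every atom of $P\setminus\{p\}$.

*Step 4: the schedule.* Perform, in this order:

* **(a)** the acts $(t_0,z_0),(t_1,z_1),\dots,(t_r,z_r)$;
* **(b)** $n$ passes through $\mathcal H$;
* **(c)** one pass through the members of $\mathcal K^+\cup\mathcal K^-$ not used in (a), together with $t_0$ if it is not a point.

Let $y$ be a point, and let $t\in\mathcal K^+\cup\mathcal K^-$ cover it. If $t$ is a point used in (a), then $y=t$ is realized. If $t=t_i$ with $i\ge1$, then $y\setminus t$ is empty or consists of a literal on $p$, so the first act realizes it. In all other cases $t$ occurs in (c), and parts (a) and (b) realize $y\setminus t$ by (i) and Step 2. By (R1) and Lemma 4, the schedule is exhaustive.

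Let $\varepsilon$ be $0$ if $t_0$ is a point and $1$ otherwise. Since $c^+\ge c^-$, part (c) has length $c^+-(r+1)+\varepsilon$. The total length is thus at most
$$2^{n-1}-\delta+\varepsilon+n|\mathcal H|,$$
and both claims follow from (3). ∎

It remains to identify the formulas for which the extra act is needed.

**Theorem 4.** *There is $n_0$ such that every formula $\pi$ with $n\ge n_0$ essential atoms satisfies*
$$\tau(\pi)=2^{n-1}+1\ \text{ if $\pi$ is perfect},\qquad\tau(\pi)\le2^{n-1}\ \text{ otherwise}.$$
*Consequently, for $n\ge n_0$ the largest forgetting time is $2^{n-1}+1$ if $n$ is a power of two, and $2^{n-1}$ if it is not.*

*Proof.* Negating $\pi$ if necessary, assume $c^+\ge c^-$, and put $\delta=2^{n-1}-c^+$. If $\delta\ge K\cdot1.9^n$, Theorem 3 gives $\tau(\pi)\le2^{n-1}$. Otherwise Lemma 6 applies. In either case $\tau(\pi)\le2^{n-1}+1$, and Proposition 2 gives equality for perfect formulas.

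Suppose now that $\tau(\pi)>2^{n-1}$. Then $\delta=0$ and no positive point is isolated. By Step 1 of Lemma 6, no square is wholly positive. So the positive cells are exactly the edges of the subgraph $G$ of the cube induced by the positive points.

The Kőnig–Rado theorem states that, in a finite bipartite graph without isolated vertices, the least number of edges covering all vertices equals the largest size of an independent set [13, Ch. 19]. Hence $G$ has an independent set $O$ of size $c^+=2^{n-1}$. The points of $O$ are incident to $n2^{n-1}$ distinct edges of the cube, which are all of its edges. Every edge thus has exactly one end in $O$. Since the cube is connected, $O$ is a parity class.

Each $y\in O$ has a positive neighbour, since it is not isolated. If it had two, the square spanned by them and $y$ would have its fourth corner in $O$, and would be wholly positive. Therefore $\pi$ is perfect.

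The last claim follows from Proposition 2 and the parity formula. ∎

## 7 Conclusions

Repetition separates the two uniform actions of [7]. When repeated fairly, forgetting whether a contingent $\pi$ becomes the classical forgetting of its essential atoms. Forgetting $\pi$ stops earlier, at a limit determined by the autarkies of $\pi$. For the first action, the time needed to reach the limit in every model is close to the size of the shortest normal forms, in the sense of Theorem 3. For large $n$ it exceeds that of parity only for perfect formulas, and then by a single act.

Two questions remain open. Our threshold $n_0$ is large and has not been optimized, and we do not know whether Theorem 4 holds for every $n\ge2$. We have also not determined the worst-case duration of $\dagger\pi$. The count in Lemma 3 includes witnesses of both signs, so the arguments of Sections 5 and 6 do not carry over directly.
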